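\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf An elementary analysis of free recall in a working memory model with two minicolumns per module}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the free recall theorem of Villani, Jafarian, Lansner and Johansson. Their model is a complete graph of $N$ hypercolumns with two minicolumns each, a homogeneous coupling $\omega>0$, an adaptation gain $g_a>0$ and a time constant $\tau>1$. They proved synchronization for $g_a/\tau<\omega<g_a/(\tau-1)$. We show that, after adding activation to adaptation, synchronization follows from checking two signs. The argument covers every $\omega\ge g_a/\tau$ and gives an explicit exponential rate. For the synchronized network, we obtain both necessary conditions for a limit cycle by integrating over one period. We also recover the bifurcation of a unique stable limit cycle, for $g_a>2/\tau$, from a classical energy identity in place of the Hopf theorem.
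\end{abstract}

\section{Introduction}\label{sec:intro}
Working memory keeps a few items available for immediate use. In \emph{free recall}, these items become active again without an external cue. Lansner et al.\ \cite{lansner} modeled this process by an attractor network whose modules, the hypercolumns, consist of competing and adapting units, the minicolumns.

Villani, Jafarian, Lansner and Johansson \cite{villani} analyzed the case of two minicolumns per module and homogeneous all-to-all coupling. Their main result \cite[Corollary~1]{villani} gives a window of couplings in which the modules synchronize, a condition for a unique equilibrium, and two necessary conditions for a stable limit cycle of the synchronized network. The proof of synchronization uses a quadratic Lyapunov function whose coefficients depend on $\omega$, $g_a$ and $\tau$. The two ends of the window come from two definiteness requirements. The limit cycle is obtained from the Hopf theorem, by a change to normal coordinates and the evaluation of a cubic coefficient \cite[Proposition~2]{villani}.

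Li, Liu, Liu and Hu \cite{li} allow more minicolumns and more general symmetric weights. Their limit cycles also come from the Hopf theorem and a third-order calculation. Cluster synchronization in networks of this kind is the subject of \cite{jafarian}. We have not been able to consult the text of \cite{jafarian}, and so claim no priority for the wider parameter ranges below.

In this paper, we keep the model of \cite{villani} and simplify the analysis. We compare two modules through two errors: that of the adaptation, and that of activation plus adaptation. When $\omega\ge g_a/\tau$, the nonlinear term never increases the larger of these errors, and the linear terms decrease it. No quadratic form has to be designed or tested for definiteness, and no upper bound on $\omega$ arises. The necessary conditions for oscillation follow by integration over a period. Thus \cite[Corollary~1]{villani} is proved by calculus alone. For the bifurcation statement we also use textbook facts on planar systems and stability, which we state in full.

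Some ingredients are classical. Maximum norms are a standard tool for neural networks, see e.g.\ \cite{davydov}; our contribution is the choice of variables in which an unweighted one works. The synchronized module reduces to a Li\'enard equation, for which existence and uniqueness of the cycle could be deduced from a theorem of Levinson and Smith \cite{levinson}. We give a direct proof instead. Proving uniqueness by showing that every cycle attracts is an idea of Sansone \cite{sansone}, see \cite{sabatini}. The shifted energy we use for this is the analogue of Cherkas's function for the van der Pol equation, see \cite[Section~1.2.3]{gasull}.

Section~\ref{sec:problem} recalls the model and the claims to be proved. Section~\ref{sec:analysis} contains the proofs. Section~\ref{sec:num} evaluates the conditions for the parameters simulated in \cite{villani}, and Section~\ref{sec:conclude} concludes.

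\section{Problem formulation}\label{sec:problem}
The network has $N\ge2$ hypercolumns. Hypercolumn $i$ has an activation $s_i=[s_{i1},s_{i2}]^\top$, an adaptation $a_i=[a_{i1},a_{i2}]^\top$ and the soft-max output
\[
\sigma(s_i)=\frac{[\exp(s_{i1}),\ \exp(s_{i2})]^\top}{\exp(s_{i1})+\exp(s_{i2})}.
\]

\begin{assumption}\label{ass}
Any two minicolumns in different hypercolumns are coupled, with weight $\omega/2$ if they have the same index and $-\omega/2$ otherwise. The constants satisfy $\omega>0$, $g_a>0$ and $\tau>1$.
\end{assumption}

This is the setting of \cite{villani}, and it is in force throughout. With $\kappa=(N-1)\omega$ and $\mathbf 1=[1,1]^\top$, the dynamics is
\begin{equation}\label{net}
\dot s_i=-s_i-a_i-\frac{\kappa}{2}\mathbf 1+\omega\sum_{k\ne i}\sigma(s_k),
\qquad
\tau\dot a_i=g_a\sigma(s_i)-a_i .
\end{equation}
The vector field is globally Lipschitz, so solutions exist for all time. We write
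\[
\alpha=\frac1\tau\in(0,1),\qquad \kappa^*=2(1+\alpha),\qquad
\cS=\{s_i=s_k,\ a_i=a_k\ \text{for all } i,k\}.
\]

The \emph{relative state} of hypercolumn $i$ is $(d_i,e_i)=(s_{i1}-s_{i2},\,a_{i1}-a_{i2})$. The two entries of $\sigma(s_i)$ have sum $1$ and difference $f(d_i)$, where $f(d)=\tanh(d/2)$. Hence
\begin{equation}\label{rel}
\dot d_i=-d_i-e_i+\omega\sum_{k\ne i}f(d_k),\qquad \tau\dot e_i=g_af(d_i)-e_i .
\end{equation}
The function $f$ is odd and increasing, with $|f|<1$. Its derivative decreases strictly in $|d|$, from $f'(0)=\frac12$ towards $0$. In particular, $2|f(d)|\le|d|$.

Our goal is to prove the three claims of \cite[Corollary~1]{villani}:
\begin{enumerate}
\item[(i)] if $g_a/\tau<\omega<g_a/(\tau-1)$, every solution converges to $\cS$;
\item[(ii)] if $\kappa<g_a+2$, the relative states have no equilibrium other than the origin;
\item[(iii)] a stable limit cycle of the relative state on $\cS$ requires $g_a>2/\tau$ and $\kappa>\kappa^*$.
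\end{enumerate}
We also prove the accompanying claim of \cite[Proposition~2]{villani}:
\begin{enumerate}
\item[(iv)] if $g_a>2/\tau$, exactly one limit cycle of the relative state on $\cS$ emerges from the origin as $\kappa$ increases through $\kappa^*$, and it is stable.
\end{enumerate}

\section{Analysis}\label{sec:analysis}
We begin with synchronization and then study one module of the synchronized network.

\begin{proposition}\label{sync}
If $\omega\ge g_a/\tau$, every solution of \eqref{net} converges to $\cS$. More precisely, all differences $s_i-s_k$ and $a_i-a_k$ are $O(\exp(-\lambda t))$ as $t\to\infty$, where $\lambda=\min\{\alpha,1-\alpha\}$.
\end{proposition}

\begin{proof}
Fix $i,k$, let $c$ be either $[1,1]^\top$ or $[1,-1]^\top$, and define the scalars
\[
X=c^\top\big((s_i+a_i)-(s_k+a_k)\big),\qquad E=c^\top(a_i-a_k),\qquad u=c^\top\big(\sigma(s_i)-\sigma(s_k)\big).
\]
By \eqref{net},
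\begin{equation}\label{err}
\dot X=-X-\alpha E-(\omega-\alpha g_a)u,\qquad \dot E=-\alpha E+\alpha g_au .
\end{equation}
At each time, $u$ is a nonnegative multiple of $X-E$. Indeed, $u=0$ for the first choice of $c$, while $u=f(d_i)-f(d_k)$ and $X-E=d_i-d_k$ for the second. Since $\omega\ge\alpha g_a$, we obtain
\begin{align*}
|X|\ge|E|\quad&\Longrightarrow\quad Xu\ge0\quad\Longrightarrow\quad X\dot X\le-(1-\alpha)X^2,\\
|E|\ge|X|\quad&\Longrightarrow\quad Eu\le0\quad\Longrightarrow\quad E\dot E\le-\alpha E^2 .
\end{align*}
The right derivative of the continuous function $M=\max\{X^2,E^2\}$ equals the derivative of a term attaining the maximum, so it is at most $-2\lambda M$. Hence $M(t)\le\exp(-2\lambda t)M(0)$ for $t\ge0$. The two vectors $c$ span $\R^2$, and the claim follows.
\end{proof}

For $\tau\ge2$ the rate $\lambda=\alpha$ is optimal, since the first choice of $c$ gives $\dot E=-\alpha E$.

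\subsection{One hypercolumn of the synchronized network}
On the invariant set $\cS$, all hypercolumns share one relative state $(d,e)$, and \eqref{rel} becomes
\begin{equation}\label{one}
\dot d=-d-e+\kappa f(d),\qquad \tau\dot e=g_af(d)-e .
\end{equation}
As in \cite{villani}, the equilibria are controlled by the bound $2|f(d)|\le|d|$. This step does not need synchronization.

\begin{lemma}\label{equil}
If $\kappa<g_a+2$, the only equilibrium of \eqref{rel}, and hence of \eqref{one}, is the origin.
\end{lemma}

\begin{proof}
At an equilibrium, $e_i=g_af(d_i)$ and $d_i+g_af(d_i)=\omega\sum_{k\ne i}f(d_k)$. For an index $i$ maximizing $|d_i|$, this gives $(2+g_a)|f(d_i)|\le\kappa|f(d_i)|$. So $d_i=0$, and all $d_k$ and $e_k$ vanish.
\end{proof}

Next we eliminate $e$. Define
\[
h(d)=\alpha\big(d+(g_a-\kappa)f(d)\big),\qquad q(d)=1+\alpha-\kappa f'(d),\qquad G(d)=\int_0^dh(x)\,dx .
\]
The two equations in \eqref{one} combine to
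\begin{equation}\label{comb}
\dot e=\alpha\dot d+h(d).
\end{equation}
Differentiating the first equation in \eqref{one} therefore gives the Li\'enard equation $\ddot d+q(d)\dot d+h(d)=0$. Its energy satisfies
\begin{equation}\label{energy}
K=\tfrac12\dot d^{\,2}+G(d),\qquad \dot K=-q(d)\,\dot d^{\,2}.
\end{equation}
Along a nonconstant solution, $d$ is not constant on any time interval. Otherwise $e$ would be constant there too, by \eqref{one}, and the solution would be an equilibrium. We call the orbit of a nonconstant periodic solution a \emph{cycle}.

\begin{proposition}\label{nec}
If \eqref{one} has a cycle, then $\kappa>\kappa^*$ and $g_a>2/\tau$.
\end{proposition}

\begin{proof}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $L^2$ inner product and norm over one period. Recall that $d$ is nonconstant and that $0<f'(d)<\frac12$ for $d\ne0$. Integrating $\dot K$ in \eqref{energy} gives
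\[
(1+\alpha)\|\dot d\|^2=\kappa\langle f'(d)\dot d,\dot d\rangle<\frac\kappa2\|\dot d\|^2,
\]
so $\kappa>\kappa^*$. Now multiply \eqref{comb} by $\dot d$, multiply $\tau\ddot e+\dot e=g_af'(d)\dot d$ by $\dot e$, and integrate. The total derivatives $h(d)\dot d$ and $\ddot e\dot e$ drop out, leaving
\[
\alpha\|\dot d\|^2=\langle\dot e,\dot d\rangle,\qquad \|\dot e\|^2=g_a\langle f'(d)\dot d,\dot e\rangle .
\]
By the Cauchy--Schwarz inequality, $\alpha\|\dot d\|\le\|\dot e\|\le g_a\|f'(d)\dot d\|<\frac{g_a}{2}\|\dot d\|$. Thus $g_a>2\alpha$.
\end{proof}

Claims (i)--(iii) are now proved. Proposition~\ref{nec} does not assume $\kappa<g_a+2$. It also applies to cycles far from the origin, which a local bifurcation theorem does not address.

\medskip
\noindent{\bf Bifurcation analysis}

\smallskip
For claim (iv) we use three standard facts about smooth planar systems; see \cite[Chapter~4]{khalil} for the first and \cite[Chapter~3]{perko} for the others.
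\begin{enumerate}
\item[(F1)] (Lyapunov--LaSalle) An equilibrium at the origin is globally asymptotically stable if some smooth, positive definite, radially unbounded function decreases strictly along every other solution.
\item[(F2)] (Poincar\'e) A cycle is hyperbolic and orbitally asymptotically stable if the divergence of the vector field has a negative integral over one period.
\item[(F3)] (Poincar\'e--Bendixson) If the limit set of a bounded forward orbit contains no equilibrium, it is a cycle.
\end{enumerate}

\begin{proposition}\label{bif}
Let $g_a>2/\tau$, so that $\kappa^*<g_a+2$. For $\kappa\le\kappa^*$, the origin of \eqref{one} is globally asymptotically stable. For $\kappa^*<\kappa<g_a+2$, system \eqref{one} has exactly one cycle $\Gamma_\kappa$. This cycle is hyperbolic and stable, attracts every nonzero solution of \eqref{one}, and shrinks to the origin as $\kappa\downarrow\kappa^*$.
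\end{proposition}

\begin{proof}
In both cases $\kappa<g_a+2$, so $h(d)\ge\alpha(2+g_a-\kappa)f(d)>0$ for $d>0$. Thus $G$ is even and increases strictly to infinity with $|d|$. It follows that $K$ is a positive definite, radially unbounded function of $(d,e)$. The function $q$ is also even and strictly increasing in $|d|$, from $q(0)=(\kappa^*-\kappa)/2$ towards $1+\alpha$.

If $\kappa\le\kappa^*$, then $q(d)>0$ for $d\ne0$. By \eqref{energy} and Lemma~\ref{equil}, $K$ decreases strictly along every nonzero solution, and (F1) applies. From now on let $\kappa^*<\kappa<g_a+2$, and let $\pm b$, with $b>0$, be the two zeros of $q$.

\emph{1) Every cycle is stable.} Consider a cycle of period $T$. Since $\int_0^Tq(d)\dot d^{\,2}\,dt=0$ and $d$ is nonconstant, $q(d)$ is positive at some time. Take this time to be $0$, so that $|d(0)|>b$. Put $W=K-G(b)$ and $Q(t)=\int_0^tq(d(t'))\,dt'$. By \eqref{energy},
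\[
\frac{\mathrm d}{\mathrm dt}\big(\exp(2Q)\,W\big)=2\exp(2Q)\,q(d)\big(G(d)-G(b)\big)\ge0,
\]
because $q(d)$ and $G(d)-G(b)$ both have the sign of $|d|-b$. The inequality is strict at $t=0$, and $W(T)=W(0)>0$. Hence $Q(T)>0$. The divergence of \eqref{one} is $-q(d)$, so (F2) applies.

\emph{2) There is exactly one cycle.} Since $|f|<1$, every solution of \eqref{one} satisfies
\begin{equation}\label{box}
\limsup_{t\to\infty}|e|\le g_a,\qquad \limsup_{t\to\infty}|d|\le g_a+\kappa .
\end{equation}
The Jacobian at the origin has trace $-q(0)>0$ and determinant $h'(0)>0$. So the only equilibrium is a source, and lies in the limit set of no other solution. By (F3), the basins of attraction of the cycles cover $\R^2\setminus\{0\}$. These basins are disjoint, and they are open by step~1. As $\R^2\setminus\{0\}$ is connected, there is exactly one.

\emph{3) The cycle emerges from the origin.} Let $K_*$ be the function $K$ for the parameter $\kappa^*$, and let $P_\kappa$ be the flow of \eqref{one} at time $-1$. Choose a point $z_\kappa$ maximizing $K_*$ on $\Gamma_\kappa$, so that $K_*(P_\kappa z_\kappa)\le K_*(z_\kappa)$. The points $z_\kappa$ are bounded by \eqref{box}. By continuous dependence, any accumulation point $z$ as $\kappa\downarrow\kappa^*$ satisfies $K_*(P_{\kappa^*}z)\le K_*(z)$. At $\kappa^*$ the energy decreases strictly along nonzero solutions, so $z=0$. Therefore $\max_{\Gamma_\kappa}K_*\to0$, and $\Gamma_\kappa$ shrinks to the origin.
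\end{proof}

Substituting $\kappa=(N-1)\omega$ in the four results above gives the following statement, which contains (i)--(iv).

\begin{corollary}\label{main}
Consider the network \eqref{net} under Assumption~\ref{ass}.
\begin{enumerate}
\item If $\omega\ge\frac{g_a}{\tau}$, every solution converges exponentially to $\cS$.
\item If $\omega<\frac{g_a+2}{N-1}$, the relative states have the origin as their only equilibrium.
\item The relative state on $\cS$ can have a cycle only if $g_a>\frac2\tau$ and $\omega>\frac{2}{N-1}\big(1+\frac1\tau\big)$.
\item If $\frac{2}{N-1}\big(1+\frac1\tau\big)<\omega<\frac{g_a+2}{N-1}$, the relative state on $\cS$ has exactly one cycle. It is stable, attracts every nonzero relative state on $\cS$, and shrinks to the origin as $\omega$ tends to the left end of this interval. The interval is nonempty exactly when $g_a>\frac2\tau$.
\end{enumerate}
\end{corollary}

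\section{Numerical examples}\label{sec:num}
We evaluate Corollary~\ref{main} for the two parameter sets of \cite{villani}; no new simulations are reported.

The network simulated there has $N=12$, $g_a=97$, $\tau=54$ and $\omega=1.8$. The window in (i) is $97/54<\omega<97/53$, or roughly $1.796<\omega<1.830$. Corollary~\ref{main} gives synchronization for all $\omega\ge97/54$. For $97/54\le\omega<9$, it also gives a unique stable cycle of the relative state on $\cS$. This covers the simulated value $\kappa=19.8$, which is far from the bifurcation point $\kappa^*\approx2.04$.

For $\tau=2$ and $g_a=10$, the origin of \eqref{one} attracts all solutions when $\kappa\le3$, and a unique stable cycle exists when $3<\kappa<12$. The computations in \cite[Example~1]{villani} indicate that a stable cycle persists up to $\kappa\approx13.25$. We do not prove existence of a cycle for $\kappa\ge12$.

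\section{Conclusions}\label{sec:conclude}
We have reproved the free recall results of \cite{villani} for a homogeneous complete network with two minicolumns per module and $\tau>1$. In the variables $s_i+a_i$ and $a_i$, synchronization reduces to two sign checks, valid for every $\omega\ge g_a/\tau$. On the synchronization set, integration over a period gives the necessary conditions for oscillation. A classical energy argument shows that they are also sufficient when $\kappa<g_a+2$. The sign argument relies on the output of a hypercolumn being a monotone function of one scalar, so it does not directly extend to more minicolumns.

\begin{thebibliography}{99}
\bibitem{davydov} A. Davydov, A.V. Proskurnikov, and F. Bullo. Non-Euclidean contraction analysis of continuous-time neural networks. arXiv:2110.08298, 2021.

\bibitem{gasull} A. Gasull and H. Giacomini. Some applications of the extended Bendixson--Dulac theorem. arXiv:1305.3402, 2013.

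\bibitem{jafarian} M. Jafarian, D. Ch\'avez Huerta, G. Villani, A. Lansner, and K.H. Johansson. Cluster synchronization as a mechanism of free recall in working memory networks. \emph{IEEE Open Journal of Control Systems}, 2, 2023.

\bibitem{khalil} H.K. Khalil. \emph{Nonlinear Systems}, 3rd edition. Prentice Hall, 2002.

\bibitem{lansner} A. Lansner, P. Marklund, S. Sikstr\"om, and L.-G. Nilsson. Reactivation in working memory: an attractor network model of free recall. \emph{PLoS ONE}, 8(8):e73776, 2013.

\bibitem{levinson} N. Levinson and O.K. Smith. A general equation for relaxation oscillations. \emph{Duke Mathematical Journal}, 9:382--403, 1942.

\bibitem{li} T. Li, Z. Liu, L. Liu, and X. Hu. Steady state behavior of the free recall dynamics of working memory. arXiv:2209.11014, 2022.

\bibitem{perko} L. Perko. \emph{Differential Equations and Dynamical Systems}, 3rd edition. Springer, 2001.

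\bibitem{sabatini} M. Sabatini and G. Villari. On the uniqueness of limit cycles for Li\'enard equation: the legacy of G. Sansone. arXiv:1101.2761, 2011.

\bibitem{sansone} G. Sansone. Sopra l'equazione di Li\'enard delle oscillazioni di rilassamento. \emph{Annali di Matematica Pura ed Applicata} (4), 28:153--181, 1949.

\bibitem{villani} G. Villani, M. Jafarian, A. Lansner, and K.H. Johansson. Analysis of free recall dynamics of an abstract working memory model. arXiv:1910.11742, 2019.
\end{thebibliography}

\end{document}
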